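\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cn}[1]{\|#1\|_{\square}}
\newcommand{\mn}[1]{\|#1\|_{\mathrm{m}}}
\newcommand{\gn}[1]{\|#1\|_{\mathrm{sdp}}}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{dis}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lap}{Lap}
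\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\est}{est}

\title{Instance-Optimal Differentially Private Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known private algorithms for correlation clustering on complete graphs come with an additive error at least linear in the number $n$ of vertices.
We show that privacy has only one essential cost: vertices with $O(\epsilon^{-1}\log n)$ positive edges have to be left as singletons.
Against the best clustering which leaves them so, any non-private $\alpha$-approximation yields a polynomial-time, purely $\epsilon$-private $(1+\eta)\alpha$-approximation with \emph{no additive error}.
Against the unrestricted optimum, this gives ratio $1.387$ and the optimal additive error $O(\min\{\epsilon^{-1}n\log n,\ \epsilon^{-2}k\log^2 n\})$, where $k$ is the number of non-singleton optimal clusters.
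We complement the algorithm with a lower bound which holds on every input graph.
\end{abstract}

\section{Introduction}

In correlation clustering \cite{BBC04}, every pair among $n$ objects is labeled positive (similar) or negative (dissimilar). The Minimum Disagreement (MinDis) problem asks for a partition of the objects which minimizes the number of positive pairs that are separated plus the number of negative pairs that are kept together. When the labels are derived from messages or transactions, a published partition can betray them. One therefore wants the partition to be \emph{differentially private} (DP): its distribution should hardly change when a single label is flipped.

Bun, Eli\'a\v{s} and Kulkarni \cite{BEK21} introduced this problem. They gave a polynomial-time $\epsilon$-DP algorithm of cost $2.06\OPT+\tilde O(n^{1.75}/\epsilon)$, and asked whether an efficient algorithm can reach the additive error $O(n\log n/\epsilon)$ of the exponential mechanism \cite{MT07}. Table~\ref{tab} shows the progress since then. The strongest of these results is due to Eli\'a\v{s} et al.\ \cite{EKK26}. Under approximate privacy, they preserve any non-private ratio up to a small slack, with additive error $n\operatorname{polylog}n$. Fan and Zou \cite{FZ27} proved that $\Omega(n\log n/\epsilon)$ is necessary in the worst case, and left open whether it can be attained efficiently under pure privacy.

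\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Privacy & Ratio & Additive error\\
\midrule
Bun et al.\ \cite{BEK21} & pure & $2.06$ & $\tilde O(n^{1.75})$\\
Liu \cite{Liu22} & approximate & $O(1)$ & $\tilde O(n^{1.5})$\\
Cohen-Addad et al.\ \cite{CFL22} & approximate & $O(1)$ & $O(n\log^2 n\log(1/\delta))$\\
Eli\'a\v{s} et al.\ \cite{EKK26} & approximate & $1.387$ & $\tilde O(n)$\\
This paper & pure & $1.387$ & $O(\min\{n\log n,\ k\log^2n\})$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time algorithms for MinDis on complete graphs, for constant $\epsilon$. Here $k$ is the number of non-singleton clusters in an optimal solution. It is not known to the algorithm.}
\label{tab}
\end{table}

A worst-case bound does not say which inputs suffer from privacy, or by how much. In this work we answer this question graph by graph.

\subsection{Our results and techniques}

Let $\OPT_\tau(G)$ be the least cost of a clustering of $G$ in which every vertex with at most $\tau$ positive edges is a singleton. Our first result says that, for $\tau$ of order $\log n/\epsilon$, no private algorithm is much better than this benchmark on any input. To rule out algorithms with a hard-wired answer, we consider \emph{label-invariant} algorithms, which ignore the names of the vertices.

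\begin{theorem}[Informal]
Let $\tau\le\gamma\ln n/(4\epsilon)$. On every graph $G$, every label-invariant $(\epsilon,1/n)$-DP algorithm has expected cost at least $\OPT_\tau(G)-10\tau^2n^{\gamma}$, whatever its running time.
\end{theorem}

Our main result is that this benchmark can be approximated privately as well as the optimum can be approximated without privacy.

\begin{theorem}\label{thm:main}
Suppose that MinDis on unweighted complete graphs has an $\alpha$-approximation algorithm. For all $\epsilon,\eta\in(0,1]$ there are an integer $\tau=\eta^{-O(1)}\cdot O(\epsilon^{-1}\log n)$ and a polynomial-time $\epsilon$-DP algorithm whose output $\C$ satisfies, with high probability,
\[ \err(\C,G)\le(1+\eta)\,\alpha\cdot\OPT_\tau(G). \]
\end{theorem}

Using the algorithm of Garc\'ia-Soriano and Schohn \cite{GS26} and a constant $\eta$, we obtain the following. Any better non-private ratio can replace $1.387$.
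\begin{itemize}
\item If an optimal clustering has $k$ non-singleton clusters, then
\[ \err(\C,G)\le1.387\OPT(G)+O\Big(\min\Big\{\frac{n\log n}{\epsilon},\ \frac{k\log^2n}{\epsilon^2}\Big\}\Big). \]
The first term of the minimum answers the above questions of \cite{BEK21,FZ27} for complete graphs. The second goes below the linear barrier. For $\epsilon\ge n^{-1/2}$, the additive error is optimal for every $k$ (Corollary~\ref{cor:lb}).
\item There is no additive error if every non-singleton cluster of some optimal clustering has more than $3\tau$ vertices.
\item On every graph, our expected cost is at most $1.387$ times that of any label-invariant private algorithm, plus $O(n^\gamma/\epsilon^2)$. Here $\gamma>0$ is any constant. The competitor may use unbounded time, and its privacy parameter is smaller than ours by a factor depending only on $\gamma$ (Corollary~\ref{cor:inst}). This is what we mean by instance optimality.
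\end{itemize}
Our method also applies when at most $k$ clusters are allowed, for a constant $k$. There we get ratio $1+\eta$ with additive error $O(k\log^2n/\epsilon^2)$, in place of $\tilde O(kn^{3/2})$ \cite{BEK21} and $\tilde O(n)$ \cite{EKK26}.

As in \cite{BEK21}, we release a synthetic graph and cluster it non-privately. From \cite{EKK26} we take the idea of first computing a rough private clustering, the \emph{baseline}, and then releasing only its disagreements. Their baseline \cite{CFL22} and their cut release both lose an additive term at least linear in $n$, and both need $\delta>0$. The same holds for the sharper cut release of Liu and Meng \cite{LM26}, who, like us, group vertices by degree.

We replace both steps by one device. Flipping a label can change many entries of a matrix such as $A^3$, where $A$ is the adjacency matrix. However, the total change over the edges of any \emph{bounded-degree} graph is small. Hence a random bounded-degree graph, with edge probabilities read from such a matrix, can be published under pure privacy. With $A^3$, this finds all near-cliques of the input and gives a baseline with no additive error. With a rational function of the disagreement matrix, it gives a sketch of the disagreements.

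We have not optimized the constants, which are large. Our proof gives $\tau=O(\eta^{-44}\epsilon^{-1}\log n)$, and it would be interesting to find the right dependence on $\eta$. We do not treat general weighted graphs, the other case considered in \cite{BEK21}.

\section{Preliminaries}

``With high probability'' means with probability $1-O(n^{-4})$. As in \cite{BEK21}, we assume that Laplace variables and biased coins can be sampled exactly.

\subsection{Correlation clustering}

All graphs are unweighted complete signed graphs on a public ordered set $V$ of $n\ge2$ vertices. We write $A$ for the adjacency matrix of the positive edges of $G$, and $d(v)$ for the positive degree of $v$. The set $N[v]$ consists of $v$ and its positive neighbors.

\begin{definition}
For a clustering $\C$, let $\C(v)$ be the cluster containing $v$. The vertex $v$ has $|N[v]\sd\C(v)|$ \emph{disagreements}, and $\err(\C,G)=\frac12\sum_v|N[v]\sd\C(v)|$. The minimum of $\err(\C,G)$ is $\OPT(G)$. For a positive integer $\tau$, let $S_\tau=\{v:d(v)\le\tau\}$ and $\vol_\tau=\sum_{v\in S_\tau}d(v)$. The minimum of $\err(\C,G)$ over the clusterings in which all vertices of $S_\tau$ are singletons is $\OPT_\tau(G)$.
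\end{definition}

Clearly $\OPT_\tau(G)\ge\max\{\OPT(G),\vol_\tau/2\}$. The next lemma bounds $\OPT_\tau$ from above.

\begin{lemma}\label{lem:bench}
For every clustering $\C$,
\[ \OPT_\tau(G)\le\err(\C,G)+\sum_{v\in S_\tau:\ |\C(v)|\le3\tau}\big(|N[v]\cap\C(v)|-1\big). \]
In particular, if $\C$ has at most $k$ clusters with size in $[2,3\tau]$, then $\OPT_\tau(G)\le\err(\C,G)+\min\{n\tau,3k\tau^2\}$.
\end{lemma}
\begin{proof}
Making all vertices of $S_\tau$ singletons raises the cost by $\sum_{v\in S_\tau}\sum_{u\in\C(v)\setminus\{v\}}\omega_u(2A_{uv}-1)$, where $\omega_u=1/2$ for $u\in S_\tau$ and $\omega_u=1$ otherwise. The inner sum is at most $|N[v]\cap\C(v)|-1\le\tau$. If $|\C(v)|>3\tau$, it has at most $\tau$ positive and at least $2\tau$ negative terms, so it is at most $0$.
\end{proof}

An \emph{$\alpha$-approximation algorithm} runs in polynomial time and finds a solution of cost at most $\alpha$ times the optimum with probability at least $1/2$. The best of $O(\log n)$ runs then succeeds with high probability. By Markov's inequality and repetition, a ratio $\alpha$ in expectation gives a $(1+\gamma)\alpha$-approximation in this sense, for any constant $\gamma>0$. We write MinDis$[k]$ for the variant which allows at most $k$ clusters.

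\begin{proposition}[Garc\'ia-Soriano and Schohn \cite{GS26}]\label{prop:gs}
For every constant $\gamma>0$, MinDis has a $(1.3865+\gamma)$-approximation algorithm.
\end{proposition}

\begin{proposition}[Giotis and Guruswami \cite{GG06}]\label{prop:gg}
For all constants $k$ and $\gamma>0$, MinDis$[k]$ has a $(1+\gamma)$-approximation algorithm.
\end{proposition}

\subsection{Differential privacy}

\begin{definition}[\cite{DMNS06}]
Two graphs are \emph{neighboring} if they differ in one label. An algorithm $\ALG$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\ALG(G)\in O]\le e^\epsilon\Pr[\ALG(G')\in O]+\delta$ for all neighboring $G,G'$ and all events $O$. When $\delta=0$, we call it \emph{$\epsilon$-DP}, or purely private.
\end{definition}

\begin{proposition}[See \cite{DR14}]\label{prop:dp}
\begin{enumerate}
\item Adding independent $\Lap(s/\epsilon)$ noise to each coordinate of a vector of $\ell_1$-sensitivity $s$ is $\epsilon$-DP.
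\item An adaptive composition of $\epsilon_i$-DP algorithms is $(\sum_i\epsilon_i)$-DP. Postprocessing preserves privacy.
\item (Group privacy.) If $\ALG$ is $(\epsilon,\delta)$-DP and $G,G'$ differ in at most $r$ labels, then $\Pr[\ALG(G')\in O]\le e^{r\epsilon}(\Pr[\ALG(G)\in O]+r\delta)$.
\end{enumerate}
\end{proposition}

We enforce degree bounds by the truncation of Blocki et al.\ \cite{BBDS13}. Let $E$ be a symmetric $\{0,\pm1\}$-matrix with zero diagonal. The matrix $T_D(E)$ keeps a pair $uv$ if it is among the first $D$ nonzero entries of both row $u$ and row $v$, and is zero elsewhere. A new nonzero pair displaces at most one kept pair in each of its two rows. Therefore,
\begin{equation}\label{eq:trunc}
\text{switching one pair of $E$ between $0$ and $\pm1$ changes at most six entries of $T_D(E)$, each by $1$.}
\end{equation}

\subsection{Matrix norms}

For a matrix $Z$, let $Z(S,T)=\sum_{u\in S,v\in T}Z_{uv}$, and let $Z[S]$ be the principal submatrix on $S$. We write $\|Z\|$ for the spectral norm and $\|Z\|_{\max}$ for the largest absolute value of an entry. We also use
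\[ \cn Z=\max_{\|x\|_\infty,\|y\|_\infty\le1}|x^\top Zy|,\qquad
\gn Z=\max_{\|x_u\|_2,\|y_v\|_2\le1}\sum_{u,v}Z_{uv}\langle x_u,y_v\rangle . \]

\begin{proposition}[Grothendieck's inequality, see \cite{AN06}]\label{prop:groth}
For real $Z$, we have $\cn Z\le\gn Z\le2\cn Z$. The norm $\gn Z$ can be computed to any inverse polynomial accuracy in polynomial time.
\end{proposition}

We measure sensitivity in the \emph{matching norm} $\mn Z=\max_W\sum_{u,v}W_{uv}|Z_{uv}|$, where $W$ ranges over the nonnegative matrices with all row and column sums at most $1$. For complex vectors $a,a'$ and a standard basis vector $e_y$, we have
\begin{equation}\label{eq:mn}
\mn{a\,a'^\top}\le\|a\|_2\|a'\|_2,\qquad \mn{a\,e_y^\top}=\mn{e_y\,a^\top}\le\|a\|_\infty,
\end{equation}
the first by the Cauchy--Schwarz inequality. The following standard bound works even for constant expected degrees; compare \cite{GV16}.

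\begin{lemma}\label{lem:conc}
Let $Z$ be a random symmetric matrix with zero diagonal, whose entries above the diagonal are independent, centered, and lie in $[-1,1]$. Suppose that the variances in each row sum to at most $b$, where $b\ge1$. For a fixed set $S$, with probability at least $1-e^{-|S|}$, both $\cn{Z[S]}$ and $\sum_{u\in S}|\sum_vZ_{uv}|$ are at most $10\sqrt b\,|S|$.
\end{lemma}
\begin{proof}
Let $s=|S|\ge1$. It suffices to bound $|x^\top Zy|$ when $x$ is a sign vector supported on $S$, and $y$ is either such a vector or the all-ones vector. There are at most $2\cdot4^s$ choices. Each $x^\top Zy$ is a sum of independent centered terms bounded by $2$, with total variance at most $4bs$. By Bernstein's inequality, its absolute value exceeds $t=10\sqrt b\,s$ with probability at most $2\exp(-t^2/(8bs+4t/3))\le2e^{-4.6s}$. Finally, $4\cdot4^se^{-4.6s}\le e^{-s}$.
\end{proof}

\section{Lower bound for every graph}

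An algorithm is \emph{label-invariant} if $\ALG(\pi G)$ and $\pi\ALG(G)$ have the same distribution for every permutation $\pi$ of $V$. Any algorithm becomes label-invariant, with the same privacy, if we permute the vertices at random before running it and undo the permutation afterwards.

The proof below exchanges two vertices and applies group privacy. Fan and Zou \cite{FZ27} use such an exchange on a planted instance. We apply it to an arbitrary graph.

\begin{theorem}\label{thm:lb}
Let $\ALG$ be label-invariant and $(\epsilon,1/n)$-DP. For every graph $G$ and positive integer $\tau$,
\[ \E[\err(\ALG(G),G)]\ \ge\ \OPT_\tau(G)-10\tau e^{4\epsilon\tau}\frac{\vol_\tau}{\max\{|S_\tau|,1\}}\ \ge\ \OPT_\tau(G)-10\tau^2e^{4\epsilon\tau}. \]
\end{theorem}
\begin{proof}
For $u\ne v$, let $q_G(u,v)$ be the probability that $\ALG(G)$ puts $u$ and $v$ into a common cluster of size at most $3\tau$. Then $\sum_{v\neq u}q_G(u,v)\le3\tau$ for every $u$.

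Fix $v\in S_\tau$ and $u\ne v$. For $v'\in S_\tau\setminus\{u\}$, let $G'$ be obtained from $G$ by exchanging the names of $v$ and $v'$. The two graphs differ in at most $4\tau$ labels. Label invariance and group privacy give
\[ q_G(u,v)=q_{G'}(u,v')\le e^{4\epsilon\tau}\big(q_G(u,v')+4\tau/n\big). \]
There are at least $|S_\tau|/2$ choices of $v'$, counting $v'=v$. Averaging over them, we get
\[ q_G(u,v)\le e^{4\epsilon\tau}\big(6\tau/|S_\tau|+4\tau/n\big)\le10\tau e^{4\epsilon\tau}/|S_\tau|. \]
Now apply Lemma~\ref{lem:bench} to $\C=\ALG(G)$. The expectation of the sum in that lemma consists of $\vol_\tau$ terms $q_G(u,v)$ with $v\in S_\tau$.
\end{proof}

\begin{corollary}\label{cor:lb}
Let $n$ be large enough, $n^{-1/2}\le\epsilon\le1$ and $k\ge1$. Every $(\epsilon,1/n)$-DP algorithm has expected cost $\Omega(\min\{\epsilon^{-1}n\log n,\ \epsilon^{-2}k\log^2n\})$ on some graph which has a clustering of cost $0$ with at most $k$ non-singleton clusters.
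\end{corollary}
\begin{proof}
Let $\tau=\lfloor\ln n/(16\epsilon)\rfloor$ and $k'=\min\{k,\lfloor n/(\tau+1)\rfloor\}$. Let the positive edges of $G$ form $k'$ disjoint cliques of size $\tau+1$. Then $S_\tau=V$, $\OPT_\tau(G)=\vol_\tau/2$, and $10\tau e^{4\epsilon\tau}/n\le1/4$. By Theorem~\ref{thm:lb}, the label-invariant version of the algorithm has expected cost at least $\vol_\tau/4\ge k'\tau^2/4$ on $G$. Hence so does the original algorithm on some relabeling of $G$.
\end{proof}

\section{Synthetic graph release for correlation clustering}

Let $\ell_\tau(\C)$ be the number of vertices of $S_\tau$ which are not singletons in $\C$. This section proves the following theorem.

\begin{theorem}\label{thm:synth}
For all $\epsilon,\eta\in(0,1]$ there are an integer $\tau=O(\eta^{-44}\epsilon^{-1}\log n)$ and a polynomial-time $\epsilon$-DP algorithm which, given $G$, outputs an unweighted complete graph $H$ with the following property. With high probability, there is a number $c\ge0$ such that all clusterings $\C$ satisfy
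\[ |\err(\C,H)+c-\err(\C,G)|\le\eta\big(\err(\C,G)+\OPT_\tau(G)\big)+\tau\,\ell_\tau(\C). \]
\end{theorem}

The shift $c$ is not released. Since it is nonnegative and independent of $\C$, it does not harm approximation ratios.

\subsection{Sampling a graph of bounded degree}

Let $b$ be a positive integer. A symmetric matrix $p$ with zero diagonal is \emph{$b$-admissible} if $0<p_{uv}\le1/2$ for $u\ne v$ and each of its rows sums to at most $b$. We write $\ln p$ for the entrywise logarithm, with the diagonal set to zero.

\begin{algorithm}[h]
\caption{Sampling with degree cap $b$ and probabilities $p$}\label{alg:sample}
Start with the empty graph $M$ and go through the pairs $uv$ in a fixed order. If both $u$ and $v$ currently have degree less than $b$, add $uv$ to $M$ with probability $p_{uv}$. Output $M$, which we identify with its adjacency matrix.
\end{algorithm}

\begin{lemma}\label{lem:sample}
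Let $p$ and $p'$ be $b$-admissible.
\begin{enumerate}
\item The probabilities of any output $M$ under $p$ and $p'$ are within a factor $\exp(3b\mn{\ln p-\ln p'})$.
\item For a fixed set $S$, with probability at least $1-e^{-|S|}$, we have $\cn{(M-p)[S]}\le30\sqrt b\,|S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every output $M$ has maximum degree at most $b$. It determines the set $F$ of pairs for which a coin was tossed, and its probability is $\prod_{e\in M}p_e\prod_{e\in F\setminus M}(1-p_e)$. Put $z_e=|\ln p_e-\ln p'_e|$. Then
\[ |\ln(1-p_e)-\ln(1-p'_e)|\le2|p_e-p'_e|\le2(p_e+p'_e)z_e . \]
So the logarithms of the two probabilities differ by at most $\frac12\sum_{u\ne v}(M+2p+2p')_{uv}z_{uv}$. The row and column sums of $M+2p+2p'$ are at most $5b$, which proves the first statement.

For the second, toss the coins of all pairs in advance, and let $M_0\supseteq M$ be the graph of successes. Apply Lemma~\ref{lem:conc} to $M_0-p$. Charge each edge of $M_0\setminus M$ to an endpoint which already had degree $b$ when the edge was considered. A vertex $u$ is charged at most $\max\{\deg_{M_0}(u)-b,0\}\le|\sum_v(M_0-p)_{uv}|$ times. Thus $M_0\setminus M$ has at most $10\sqrt b\,|S|$ edges inside $S$, and $\cn{(M-M_0)[S]}\le20\sqrt b\,|S|$. The triangle inequality finishes the proof.
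\end{proof}

\subsection{A baseline without additive error}

For a constant ratio it is enough to recover the near-cliques of $G$ \cite{BBC04,CFL22}. We locate them by counting walks of length three. Let $\beta=10^{-3}$ and $h=10^{11}$.

\begin{algorithm}[h]
\caption{Baseline with size parameter $L$}\label{alg:base}
\begin{enumerate}
\item For each scale $D=\lceil1.01^jL\rceil\le2n$, where $j\ge1$:
\begin{enumerate}
\item Let $\sigma=T_D(A)^3/D^2$. Draw $M$ by Algorithm~\ref{alg:sample} with $b=2h$ and
$p_{uv}=\frac hD\,n^{-40\max\{0.9-\sigma_{uv},\,0\}}$ for $u\neq v$.
The components of $M$ with at least $D/2$ vertices are the \emph{candidates} of this scale.
\item Release $d(v)$ and $|N[v]\cap Z|$, for all $v$ and all candidates $Z$ of this scale, with noise $\Lap(\beta D/(100\ln n))$. Substitute them into $|N[v]\sd Z|=d(v)+1+|Z|-2|N[v]\cap Z|$ to get an estimate $\est(v,Z)$.
\item Let $\core(Z)=\{v\in Z:\est(v,Z)\le6\beta|Z|\}$. \emph{Accept} $Z$ if $|\core(Z)|\ge(1-2\beta)|Z|$.
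\end{enumerate}
\item Among the accepted candidates of all scales, choose a maximal family with disjoint cores.
\item For each chosen $Z$ in turn, make a cluster of the yet unclustered vertices of $P_Z=\{v\in V:\est(v,Z)\le21\beta|Z|\}$. All other vertices are singletons.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:base}
There is an absolute constant $c_1$ such that, for $\epsilon\le1$ and any integer $L\ge c_1\epsilon^{-1}\ln n$, Algorithm~\ref{alg:base} is $\epsilon$-DP and runs in polynomial time. With high probability, its output $\cP$ has $\err(\cP,G)=O(\OPT_{2L}(G))$, and each non-singleton cluster of $\cP$ has at least $L/3$ vertices.
\end{lemma}
\begin{proof}
The running time is clear.

\emph{Privacy.}
Each row of $\sigma$ sums to at most $D$, so it has at most $5D/3$ entries above $0.6$. For the other entries, $p_{uv}\le(h/D)n^{-12}$. Hence $p$ is $2h$-admissible on every input. Let $T,T'$ be the truncated matrices of neighboring graphs, and $\Delta=T'-T$. Then
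\[ T'^3-T^3=\Delta T'^2+T\Delta T'+T^2\Delta . \]
The entries of $T^2$ and $T'^2$ are at most $D$, and the rows of $T$ and $T'$ have Euclidean norm at most $\sqrt D$. By \eqref{eq:trunc}, $\Delta$ is a sum of at most six matrices $\pm e_xe_y^\top$. So \eqref{eq:mn} gives $\mn{\sigma'-\sigma}\le18/D$. Since $\ln p_{uv}$ is a $(40\ln n)$-Lipschitz function of $\sigma_{uv}$, step 1(a) is $O(\log n/D)$-DP by Lemma~\ref{lem:sample}. The candidates of one scale are disjoint, so the vector in step 1(b) has sensitivity at most $4$, and this step is also $O(\log n/D)$-DP. The sum over all scales is $O(\log n/L)\le\epsilon$. The rest is postprocessing.

\emph{Typical vertices.}
Let $\cK$ be an optimal clustering and $x_v=|N[v]\sd\cK(v)|$. Call $K\in\cK$ \emph{tight} if $|K|\ge L$ and $\sum_{v\in K}x_v\le\beta^2|K|^2$. For a tight $K$, call the vertices of $K^\circ=\{v\in K:x_v\le\beta|K|\}$ \emph{typical}. Note that $|K^\circ|\ge(1-\beta)|K|$. We claim that
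\begin{equation}\label{eq:atyp}
\sum_{v\text{ not typical}}d(v)\le\vol_{2L}+O(\OPT(G))=O(\OPT_{2L}(G)).
\end{equation}
Indeed, $d(v)\le|K|+x_v$ for $v\in K\in\cK$. If $|K|<L$, then $d(v)\le2L$ or $d(v)\le2x_v$. If $|K|\ge L$ but $K$ is not tight, then $\sum_{v\in K}d(v)\le(1+\beta^{-2})\sum_{v\in K}x_v$. If $K$ is tight and $v\notin K^\circ$, then $d(v)\le(1+\beta^{-1})x_v$.

For each tight $K$, fix a scale $D$ with $1.01|K|\le D\le1.03|K|$. With high probability, the following three events hold, and we assume them from now on.
\begin{itemize}
\item No pair with $\sigma_{uv}\le0.6$ is sampled at any scale.
\item Every noise value at scale $D$ has magnitude at most $0.12\beta D$. Hence every $\est(v,Z)$ has error at most $\beta|Z|$.
\item For every tight $K$, the bound of Lemma~\ref{lem:sample}(2) holds for $S=K^\circ$ at the scale of $K$.
\end{itemize}

\emph{Every tight cluster is found.}
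Fix a tight $K$ with its scale $D$, and let $T=T_D(A)$. Vertices of $K^\circ$ have degree at most $D$, so $T$ keeps all positive edges inside $K^\circ$. For $u,v\in K^\circ$, counting only walks inside $K^\circ$ gives
\[ (T^3)_{uv}\ge\big((1-2\beta)|K|-1\big)\big((1-3\beta)|K|-2\big)\ge0.9D^2 . \]
So $p_{uv}=h/D$ for all distinct $u,v\in K^\circ$.

Suppose that no component of $M$ contains $(1-\beta)|K^\circ|$ vertices of $K^\circ$. Then we can group the components so as to split $K^\circ$ into sets $S_1,S_2$, each of size at least $\beta|K^\circ|$, with $M(S_1,S_2)=0$. But $p(S_1,S_2)\ge h\beta|K^\circ|/3>30\sqrt{2h}\,|K^\circ|$, a contradiction. Let $Z$ be a component containing at least $(1-\beta)|K^\circ|\ge(1-2\beta)|K|$ vertices of $K^\circ$. It is a candidate.

Next we show that $Z$ hardly leaves $K$. Let $\hat K\supseteq K^\circ$ be the set of vertices with at least $D/2$ $T$-neighbors in $K$. At most $\beta^2|K|^2$ positive edges leave $K$, so $|\hat K\setminus K|\le2\beta^2|K|$. Suppose that $u\in\hat K$ and $v\notin\hat K$ have $aD$ and $a'D$ $T$-neighbors in $K$, so that $a\ge1/2>a'$. The middle edge of a walk from $u$ to $v$ lies inside $K$, lies outside $K$, or leaves $K$. Thus
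\[ \sigma_{uv}\le aa'+(1-a)(1-a')+2\beta^2=\tfrac12+2(a-\tfrac12)(a'-\tfrac12)+2\beta^2\le0.6 . \]
So no edge of $M$ leaves $\hat K$, and $Z\subseteq\hat K$. It follows that $|Z\sd K|\le3\beta|K|$ and
\begin{equation}\label{eq:typ}
|N[v]\sd Z|\le4\beta|K|\le5\beta|Z|\qquad\text{for all }v\in K^\circ .
\end{equation}
Hence $Z\cap K^\circ\subseteq\core(Z)$. As $|Z\setminus K^\circ|\le(\beta+2\beta^2)|K|\le2\beta|Z|$, the candidate $Z$ is accepted.

By maximality, $\core(Z)$ meets $\core(Z')$ for some chosen $Z'$. Comparing $Z$ and $Z'$ with the neighborhood of a common core vertex gives $|Z\sd Z'|\le7\beta(|Z|+|Z'|)$, and so $|Z|\le1.02|Z'|$. With \eqref{eq:typ}, we get $|N[v]\sd Z'|\le20\beta|Z'|$ for all $v\in K^\circ$. Therefore $K^\circ\subseteq P_{Z'}$.

\emph{Every output cluster is a near-clique.}
Now let $Z$ be any chosen candidate and $v\in P_Z$. Then $|N[v]\sd Z|\le22\beta|Z|$ and $|N[v]\sd\core(Z)|\le24\beta|Z|$. So $\core(Z)$ contains more than half of $N[v]$. Since the chosen cores are disjoint, so are the sets $P_Z$.

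Each vertex of $P_Z\setminus Z$ has at least $(1-26\beta)|Z|$ positive neighbors in $\core(Z)$, while at most $7\beta|Z|^2$ positive edges join $\core(Z)$ to $V\setminus Z$. Hence $|P_Z\setminus Z|\le8\beta|Z|$. As $P_Z\supseteq\core(Z)$, we obtain $|P_Z|\ge(1-2\beta)|Z|\ge L/3$, $|P_Z\sd Z|\le10\beta|Z|$, and
\begin{equation}\label{eq:clique}
|N[v]\sd P_Z|\le32\beta|Z|\le|P_Z|/20\qquad\text{for all }v\in P_Z .
\end{equation}

\emph{Cost.}
If $P_Z$ contains a vertex of $K^\circ$, then \eqref{eq:clique} gives $|K|\le2|P_Z|$ and $|P_Z\setminus K|\le|P_Z|/20+\beta|K|<|P_Z|/2$. So $P_Z$ meets at most one set $K^\circ$. Consequently $\cP$ and $\cK$ induce the same partition of the typical vertices, and pairs of typical vertices cost at most $\OPT(G)$. Moreover, every vertex $v$ has at most $d(v)$ disagreements in $\cP$. This is trivial for singletons and follows from \eqref{eq:clique} otherwise. The remaining pairs are thus paid for by \eqref{eq:atyp}.
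\end{proof}

\subsection{Releasing a matrix with sparse rows}

Our next mechanism approximates a matrix up to two errors: one with small entries and one with small cut norm.

\begin{lemma}\label{lem:release}
Let $1/\theta\ge2$ and $D\ge12\theta^{-7}\ln n$ be integers. There is a polynomial-time algorithm which maps a symmetric $m\times m$ matrix $E$ with entries in $\{0,\pm1\}$ and zero diagonal, where $m\le n$, to a matrix $Y$ such that the following hold.
\begin{enumerate}
\item It is $(1800\,\theta^{-7}\ln n/D)$-DP with respect to switching one pair of $E$ between $0$ and $\pm1$.
\item If each row of $E$ has at most $D$ nonzero entries, then with probability at least $1-2n^{-12}$ we can write $E-Y=F+\Psi$, where $\|F\|_{\max}\le2\theta$ and $\cn\Psi\le140\,\theta Dm$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $m\le\theta D$, output $Y=0$; then $\cn E\le m^2\le\theta Dm$. Otherwise, replace $E$ by $T_D(E)$, which changes nothing under the assumption of part 2. Put $s=\theta D$ and
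\[ B=E^3(E^2+s^2I)^{-1},\qquad
\varphi(t)=\begin{cases}t&\text{if }t\ge\theta,\\ \theta\,n^{2(t-\theta)/\theta}&\text{if }t<\theta.\end{cases} \]
Draw $M^+$ and $M^-$ by Algorithm~\ref{alg:sample} with $b=5\theta^{-4}$ and $p^\pm_{uv}=\varphi(\pm B_{uv})/(\theta^3D)$ for $u\ne v$. Output $Y=\theta^3D\,(M^+-M^-)$.

\emph{Admissibility.}
Let $J=(E-\mathrm isI)^{-1}$, where $\mathrm i^2=-1$. Then $\|J\|\le1/s$, and $B$ is the real part of $EJE$. The columns of $E$ have norm at most $\sqrt D$, so $|B_{uv}|\le|(EJE)_{uv}|\le D/s=1/\theta$. Hence $p^\pm_{uv}\le\theta^{-4}/D\le1/2$. Since $\|E^2(E^2+s^2I)^{-1}\|\le1$, we also have $\sum_vB_{uv}^2\le D$. Now $\varphi(t)\le\theta/n$ for $t\le\theta/2$, and $\varphi(t)\le4t^2/\theta$ for $t\ge\theta/2$. Thus $\sum_v\varphi(\pm B_{uv})\le\theta+4D/\theta\le5D/\theta$, and $p^\pm$ are $b$-admissible.

\emph{Privacy.}
The symmetric matrix $\Gamma=EJ=I+\mathrm isJ$ satisfies $EJE=E+\mathrm is\Gamma$. Therefore
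\[ \|\Gamma\|_{\max}\le\frac{1/\theta+1}{s}\le\frac2{\theta^2D},\qquad
\|\Gamma e_x\|_2\le\frac{\sqrt D}{s}=\frac1{\theta\sqrt D}. \]
Use primes for a neighboring input, and let $\Delta=E'-E$ be the difference after truncation. From $J'-J=-J'\Delta J$, we get
\[ E'J'E'-EJE=\Delta-(\mathrm isJ')\Delta(\mathrm isJ)=\Delta-(\Gamma'-I)\Delta(\Gamma-I)=\Gamma'\Delta+\Delta\Gamma-\Gamma'\Delta\Gamma . \]
By \eqref{eq:trunc} and \eqref{eq:mn}, $\mn{B'-B}\le6(2+2+1)/(\theta^2D)=30/(\theta^2D)$. The function $\ln\varphi$ is $(2\ln n/\theta)$-Lipschitz. By Lemma~\ref{lem:sample}, each of the two samples has privacy parameter at most
$3\cdot5\theta^{-4}\cdot(2\ln n/\theta)\cdot30/(\theta^2D)=900\,\theta^{-7}\ln n/D$.

\emph{Accuracy.}
Let $\Phi=\theta^3D(p^+-p^-)$, let $B_0$ be the diagonal part of $B$, and put $F=B-B_0-\Phi$. Since $|\varphi(t)-\max\{t,0\}|\le\theta$, we have $\|F\|_{\max}\le2\theta$. The remainder is
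\[ \Psi=(E-B)+B_0+(\Phi-Y). \]
The eigenvalues of $E-B$ have the form $s^2\lambda/(\lambda^2+s^2)$, so $\cn{E-B}\le m\|E-B\|\le\theta Dm/2$. Next, $\cn{B_0}\le m/\theta\le\theta Dm$. Finally, Lemma~\ref{lem:sample} gives $\cn{\Phi-Y}\le\theta^3D\cdot60\sqrt b\,m\le135\,\theta Dm$, except with probability $2e^{-m}\le2n^{-12}$.
\end{proof}

\subsection{The synthetic graph}

Let $\zeta=\Theta(\eta^2)$ be small enough, with $1/\zeta\ge16$ an integer, and let $c_2$ be a large absolute constant. Set
\[ \theta=\zeta^3,\qquad D_0=\lceil c_2\theta^{-7}\epsilon^{-1}\ln n\rceil,\qquad L=3D_0/\zeta,\qquad\tau=2L . \]
Then $\tau=O(\eta^{-44}\epsilon^{-1}\log n)$. In this subsection, $O(\cdot)$ hides only absolute constants.

If $n<D_0$, Theorem~\ref{thm:synth} holds for the all-negative graph $H$, with $c$ the number of positive edges of $G$. Indeed, the error is then twice the number of positive edges inside clusters, which is at most $n\ell_\tau(\C)$. So assume that $n\ge D_0$. The \emph{levels} are the numbers $2^jD_0\le n/\zeta$ with $j\ge1$; there are $O(\log n)$ of them.

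\begin{algorithm}[h]
\caption{Release of unweighted complete graphs}\label{alg:synth}
\begin{enumerate}
\item Compute $\cP$ by Algorithm~\ref{alg:base} with parameter $L$. Let $X_{uv}=1$ if $u\ne v$ lie in the same cluster of $\cP$, and $X_{uv}=0$ otherwise. Let $E=A-X$ and $g_v=\sum_u|E_{uv}|$.
\item For all $v\in V$ and $P\in\cP$, release $g_v$ and $A(v,P)$ with noise $\Lap(12/\epsilon)$. Call the results $\hat g_v$ and $\hat a(v,P)$. Let $D(v)$ be the least number $2^jD_0$, $j\ge0$, which is at least $\hat g_v+D_0/2$.
\item For each level $D$, let $V_D=\{v:D(v)>D_0,\ \zeta^2D\le D(v)\le D\}$. Release $Y_D$ by applying Lemma~\ref{lem:release} to $E[V_D]$.
\item Compute $H$ by the postprocessing step below.
\end{enumerate}
\end{algorithm}

\paragraph{Postprocessing step.}
As in \cite{GRU12,BEK21}, we fit a fractional graph to the released data and round it. The variables are a symmetric matrix $A'$ with zero diagonal and entries in $[0,1]$, and for each level a $V_D\times V_D$ matrix $F'_D$ with entries in $[-2\theta,2\theta]$. Write $E'=A'-X$. For an integer $t$, consider the constraints
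\begin{align*}
\textstyle\sum_{u<v}|E'_{uv}|&\le t,\\
\textstyle\sum_u|E'_{uv}|&\le D(v)&&\text{for all }v,\\
|A'(v,P)-\hat a(v,P)|&\le D_0&&\text{for all $v$ and }P\in\cP,\\
\gn{E'[V_D]-Y_D-F'_D}&\le280\,\theta D|V_D|&&\text{for all levels $D$ with }V_D\ne\emptyset.
\end{align*}
The largest violation of a constraint is a convex function on a box, with a polynomial Lipschitz constant. By Proposition~\ref{prop:groth} and the ellipsoid method \cite{GLS88}, in polynomial time we can either find a point with violation at most $1/2$ or conclude that the constraints are infeasible. We try $t=0,1,\dots,\binom n2$ and stop at the first point found.

Then we draw $n^3$ independent graphs, labeling each pair $uv$ positive independently with probability $A'_{uv}$. We output the first graph $H$ with $\err(\cP,H)\le t$. If either search fails, we output the all-negative graph.

Let $A_H$ be the adjacency matrix of the positive edges of $H$, and let $R=A-A_H$.

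\begin{lemma}\label{lem:R}
Algorithm~\ref{alg:synth} is $\epsilon$-DP and runs in polynomial time. With high probability, $\cP$ satisfies the conclusions of Lemma~\ref{lem:base}, and the following hold.
\begin{enumerate}
\item $\err(\cP,H)\le\err(\cP,G)$.
\item $\sum_u|R_{uv}|\le3D(v)$ for all $v$, and $\sum_{v:D(v)>D_0}D(v)\le16\err(\cP,G)$.
\item $|R(v,P)|\le3\zeta|P|$ for all $v$ and all non-singleton $P\in\cP$.
\item For each level $D$, $R[V_D]=F_D+\Psi_D$, where $\|F_D\|_{\max}\le4\theta$ and $\cn{\Psi_D}=O(\theta D|V_D|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1 is $(\epsilon/3)$-DP by Lemma~\ref{lem:base}. For a fixed $\cP$, flipping a label switches one pair of $E$ between $0$ and $\pm1$. So the vector in step 2 has sensitivity at most $4$, and this step is $(\epsilon/3)$-DP. The sets $V_D$ depend only on released values. Since the sum of $1/D$ over all levels is at most $1/D_0$, step 3 is $(\epsilon/3)$-DP by Lemma~\ref{lem:release}. Step 4 does not access $G$. Every step takes polynomial time.

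With high probability, all noise in step 2 has magnitude at most $D_0/4$. Then $g_v\le D(v)$ for all $v$. If $D(v)>D_0$, then $D(v)/2<g_v+3D_0/4\le g_v+3D(v)/8$, so $D(v)<8g_v$. As $\sum_vg_v=2\err(\cP,G)$, the second half of statement 2 follows.

The rows of $E[V_D]$ have at most $D$ nonzero entries. By Lemma~\ref{lem:release} and Proposition~\ref{prop:groth}, with high probability the constraints are feasible for $t=\err(\cP,G)$, with $A'=A$. So the search stops at some $t\le\err(\cP,G)$.

Consider one rounding $H$. The variable $|(A_H-X)_{uv}|$ is Bernoulli with mean $|E'_{uv}|$. Hence the integer $\err(\cP,H)$ has mean at most $t+1/2$. By Markov's inequality, it is at most $t$ with probability at least $1/(2t+2)\ge n^{-2}$. So one of the $n^3$ roundings is output, except with probability $e^{-n}$. This gives statement 1.

In a single rounding, each of the following bounds fails with probability $O(n^{-12})$. So with high probability they hold in all roundings.
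\begin{itemize}
\item $\sum_u|(A_H-X)_{uv}|\le2D(v)$, by the Chernoff bound. With $g_v\le D(v)$, this completes statement 2.
\item $|(A_H-A')(v,P)|\le\zeta|P|$ for non-singleton $P$, by Hoeffding's inequality and $|P|\ge L/3=D_0/\zeta$. Since $|(A-A')(v,P)|\le2D_0\le2\zeta|P|$, statement 3 follows.
\item $\cn{(A_H-A')[V_D]}\le\theta D|V_D|$. This is trivial if $|V_D|\le\theta D$. Otherwise it follows from Lemma~\ref{lem:conc} with $b=D+1$, because the entry $uv$ has variance at most $|E'_{uv}|$.
\end{itemize}
For statement 4, write $R[V_D]=(E[V_D]-Y_D)-(E'[V_D]-Y_D)-(A_H-A')[V_D]$. Apply Lemma~\ref{lem:release} to the first term, the last constraint to the second, and the bound just proved to the third.
\end{proof}

We now combine the levels. The reduction from many clusters to one cut by random signs follows Liu \cite{Liu22}.

\begin{lemma}\label{lem:squares}
Under the conclusions of Lemma~\ref{lem:R}, every family $\cQ$ of disjoint subsets of $V$ satisfies
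\[ \Big|\sum_{Q\in\cQ}R(Q,Q)\Big|\le O(\zeta)\Big(\err(\cP,G)+\sum_{Q\in\cQ}|Q|^2\Big)+6D_0\sum_{Q\in\cQ}|Q| . \]
\end{lemma}
\begin{proof}
Assign $Q$ to the largest level $D\le|Q|/\zeta$, and let $Q'=Q\cap V_D$. If there is no such level, let $Q'=\emptyset$. Each $v\in Q\setminus Q'$ has $D(v)=D_0$, or $D(v)<\zeta|Q|$, or $D(v)>\max\{D_0,|Q|/\zeta\}$. Removing $v$ changes $R(Q,Q)$ by at most $2\min\{3D(v),|Q|\}$. Hence
\[ |R(Q,Q)-R(Q',Q')|\le6D_0|Q|+6\zeta|Q|^2+2\zeta\sum_{v\in Q:\ D(v)>D_0}D(v). \]
By statement 2, the last terms sum over $\cQ$ to at most $32\zeta\err(\cP,G)$.

Consider the sets assigned to one level $D$. Let $x=\sum_Q\xi_Q\mathbf 1_{Q'}$, with independent uniform signs $\xi_Q$. Then $\sum_Q\Psi_D(Q',Q')=\E[x^\top\Psi_Dx]$, whose absolute value is at most $\cn{\Psi_D}$. So, for these sets,
\[ \Big|\sum_QR(Q',Q')\Big|\le4\theta\sum_Q|Q|^2+O(\theta D|V_D|). \]
A vertex $v$ lies in $V_D$ only if $D(v)>D_0$ and $D\le D(v)/\zeta^2$, and such levels sum to at most $2D(v)/\zeta^2$. Therefore $\sum_D\theta D|V_D|\le32\theta\zeta^{-2}\err(\cP,G)=32\zeta\err(\cP,G)$.
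\end{proof}

The term $\sum|Q|^2$ can be far larger than the cost of a clustering. We will therefore use Lemma~\ref{lem:squares} only where $\C$ and $\cP$ differ substantially.

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
Assume the conclusions of Lemma~\ref{lem:R}, and let $c=\err(\cP,G)-\err(\cP,H)\ge0$. Every clustering $\C$ has $\err(\C,G)-\err(\C,H)=\frac12R(V,V)-\sum_{C\in\C}R(C,C)$. Thus
\begin{equation}\label{eq:diff}
\err(\C,H)+c-\err(\C,G)=\sum_{C\in\C}R(C,C)-\sum_{P\in\cP}R(P,P).
\end{equation}
Let $\rho=\sqrt\zeta\le1/4$ and
\[ \Lambda=\sum_v|\C(v)\sd\cP(v)|\le2\err(\C,G)+2\err(\cP,G). \]
Say that $C\in\C$ and $P\in\cP$ are \emph{matched} if $|P|\ge2$ and $|C\sd P|\le\rho|P|$. In this case $C\cap P$ contains more than half of each of the two sets, so every cluster is in at most one matched pair.

For a matched pair, put $z=\mathbf 1_C-\mathbf 1_P$. By statement 3 of Lemma~\ref{lem:R},
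\[ |R(C,C)-R(P,P)|=|2z^\top R\mathbf 1_P+z^\top Rz|\le6\zeta|P||C\sd P|+|C\sd P|^2\le14\rho\,|C\cap P|\,|C\sd P| . \]
So the matched pairs contribute at most $14\rho\Lambda$ to \eqref{eq:diff}.

Singletons contribute nothing. Let $Q$ be an unmatched non-singleton cluster of $\C$ or of $\cP$. We claim that $|\C(v)\sd\cP(v)|\ge\rho|Q|/2$ for every $v\in Q$. If $\cP(v)$ is a singleton, the left-hand side is $|Q|-1$. Otherwise it exceeds $\rho|\cP(v)|$, and $|Q|\le|\cP(v)|+|\C(v)\sd\cP(v)|$ gives the claim. Hence $\sum|Q|^2\le2\Lambda/\rho$ over such clusters of $\C$, and likewise for $\cP$. Applying Lemma~\ref{lem:squares} to these two families, we see that they contribute at most
\[ O(\zeta)\err(\cP,G)+O(\rho)\Lambda+6D_0\sum_Q|Q| . \]

It remains to bound the last term. If $|Q|\ge D_0/\zeta$, then $6D_0|Q|\le6\zeta|Q|^2$, and these clusters add $O(\rho)\Lambda$. This covers all non-singleton clusters of $\cP$. In a smaller cluster of $\C$, a vertex with $d(v)>\tau=6D_0/\zeta$ has at least $5D_0/\zeta$ disagreements. Such vertices add $O(\zeta)\err(\C,G)$. Each remaining vertex is counted by $\ell_\tau(\C)$ and adds $6D_0\le\tau$.

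Altogether, \eqref{eq:diff} has absolute value at most $O(\rho)(\err(\C,G)+\err(\cP,G))+\tau\ell_\tau(\C)$. By Lemma~\ref{lem:base}, $\err(\cP,G)=O(\OPT_\tau(G))$. The theorem follows when $\rho$ is a small enough constant multiple of $\eta$.
\end{proof}

\section{Differentially private algorithms for correlation clustering}

\subsection{MinDis on unweighted complete graphs}

The term $\tau\ell_\tau(\C)$ vanishes if we set the vertices of low degree aside before clustering $H$.

\begin{algorithm}[h]
\caption{Private MinDis}\label{alg:main}
\begin{enumerate}
\item Release $H$ by Theorem~\ref{thm:synth} with parameters $\epsilon/2$ and $\eta'=\eta/10$. Let $\tau'$ be its threshold.
\item Let $U=\{v:d(v)+\Lap(4/\epsilon)>2\tau'\}$, with independent noise for each vertex.
\item Run the $\alpha$-approximation algorithm $O(\log n)$ times on $H[U]$ and keep the clustering of least cost on $H[U]$. Add the vertices of $V\setminus U$ as singletons, and output the result $\C$.
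\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 2 of Algorithm~\ref{alg:main} are $(\epsilon/2)$-DP each, and step 3 is postprocessing. All of them take polynomial time.

Let $\tau=3\tau'$. With high probability, all noise in step 2 has magnitude at most $\tau'$, so $S_{\tau'}\subseteq V\setminus U\subseteq S_\tau$. Let $\C'$ be any clustering in which the vertices of $V\setminus U$ are singletons. Then $\ell_{\tau'}(\C')=0$ and $\OPT_{\tau'}(G)\le\err(\C',G)$, so Theorem~\ref{thm:synth} gives
\[ |\err(\C',H)+c-\err(\C',G)|\le2\eta'\err(\C',G). \]
This applies to the output $\C$ and to a clustering $\C^*$ attaining $\OPT_\tau(G)$. In $H$, both pay the same amount for the pairs not contained in $U$. So $\err(\C,H)\le\alpha\err(\C^*,H)$ with high probability. As $c\ge0$,
\[ (1-2\eta')\err(\C,G)\le\err(\C,H)+c\le\alpha\big(\err(\C^*,H)+c\big)\le\alpha(1+2\eta')\OPT_\tau(G). \]
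Finally, $(1+2\eta')/(1-2\eta')\le1+\eta$.
\end{proof}

By Proposition~\ref{prop:gs}, we can fix constants $\alpha$ and $\eta$ with $(1+\eta)\alpha\le1.387$. Then $\tau\le c_3\epsilon^{-1}\ln n$ for an absolute constant $c_3$. The next two corollaries refer to this choice.

\begin{corollary}
Suppose that some optimal clustering of $G$ has at most $k\ge0$ clusters with size in $[2,3\tau]$. With high probability, the output of Algorithm~\ref{alg:main} satisfies
\[ \err(\C,G)\le1.387\OPT(G)+O\big(\min\{\epsilon^{-1}n\log n,\ \epsilon^{-2}k\log^2n\}\big). \]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:bench}.
\end{proof}

\begin{corollary}\label{cor:inst}
For every constant $\gamma>0$ there is a constant $\kappa>0$ with the following property. For every graph $G$ and every label-invariant $(\kappa\epsilon,1/n)$-DP algorithm $\ALG$, the output of Algorithm~\ref{alg:main} satisfies
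\[ \E[\err(\C,G)]\le1.387\,\E[\err(\ALG(G),G)]+O(n^\gamma/\epsilon^2). \]
\end{corollary}
\begin{proof}
Costs are at most $n^2$, so Theorem~\ref{thm:main} gives $\E[\err(\C,G)]\le1.387\OPT_\tau(G)+O(n^{-2})$. Let $\kappa=\gamma/(8c_3)$. By Theorem~\ref{thm:lb}, $\OPT_\tau(G)\le\E[\err(\ALG(G),G)]+10\tau^2n^{\gamma/2}$. The last term is $O(n^\gamma/\epsilon^2)$.
\end{proof}

\subsection{Fixed number of clusters}

Here we cannot create many singletons. Instead, we use that a good clustering with few clusters leaves room for only few vertices of low degree.

\begin{theorem}
Let $k$ and $\eta\in(0,1]$ be constants, and let $\epsilon\in(0,1]$. There is a polynomial-time $\epsilon$-DP algorithm which outputs a clustering $\C$ with at most $k$ clusters such that, with high probability,
\[ \err(\C,G)\le(1+\eta)\err(\C^*,G)+\eta^{-O(1)}\cdot O(\epsilon^{-2}k\log^2n), \]
where $\C^*$ is an optimal solution to MinDis$[k]$ on $G$.
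\end{theorem}
\begin{proof}
Release $H$ by Theorem~\ref{thm:synth} with parameters $\epsilon$ and $\eta'$, a small constant multiple of $\eta$. Let $\tau$ be its threshold. Output a $(1+\eta')$-approximate solution $\C$ to MinDis$[k]$ on $H$, found by Proposition~\ref{prop:gg}. Privacy follows by postprocessing.

A vertex of $S_\tau$ in a cluster of $\C^*$ larger than $3\tau/\eta'$ has at least $\tau/\eta'$ disagreements. The other clusters hold at most $3k\tau/\eta'$ vertices. Hence
\[ \tau|S_\tau|\le2\eta'\err(\C^*,G)+3k\tau^2/\eta' . \]
Also, $\OPT_\tau(G)\le\err(\C^*,G)+3k\tau^2$ by Lemma~\ref{lem:bench}. So for every clustering $\C'$, the error in Theorem~\ref{thm:synth} is at most $\eta'\err(\C',G)+\xi$, where $\xi=3\eta'\err(\C^*,G)+6k\tau^2/\eta'$. Using this for $\C$ and $\C^*$, together with $c\ge0$, we get
\[ (1-\eta')\err(\C,G)\le(1+\eta')\big(\err(\C^*,H)+c\big)+\xi\le(1+\eta')^2\err(\C^*,G)+3\xi . \]
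This implies the stated bound.
\end{proof}

\end{document}
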